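# Latent Label Shift without Anchors: An Exact Threshold for Identifying Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can distribution shift reveal a class that has no unambiguous example? Under *Latent Label Shift* (LLS), unlabeled data come from $r$ domains that mix the same $k$ class conditionals in unknown proportions. The standard guarantee requires an anchor region for every class. We show that structure in the shift can replace anchors entirely.

Suppose the log class proportions are an unknown linear function of algebraic features of hidden, domain-specific drivers. Let $s$ count the degrees of freedom of this model. For every such model, we prove that the classes are generically unique if $s<(k-1)(r-k-1)$ and are determined up to finitely many choices at equality. Above this value, overlapping classes are not identifiable. Uniqueness holds against every competing model with at most $s$ degrees of freedom, so the form of the shift need not be known. The class conditionals need only be linearly independent. For $m$ drivers acting linearly and $k>(m+1)^2$, exactly $k+2m+2$ domains are required.

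We also give a necessary and sufficient condition that applies to individual shift laws, and an estimator of the class proportions with a parametric rate from any full-rank discretization of the inputs. The proofs use Ax's theorem on the transcendence of exponentials.

## 1 Introduction

Learning categories from unlabeled data requires a principle that prefers one system of categories to another. Roberts, Mani, Garg and Lipton [1] proposed using distribution shift. If class proportions vary across domains while the class conditionals stay fixed, then inputs whose frequencies rise and fall together should share a label.

This principle alone determines the span of the class conditionals, but not a basis for it. To select a basis, [1] assumes that each class has an *anchor*, a region of inputs that no other class produces. Consider several moth species seen through a blurry camera. Every image could come from any of them, so there are no anchors. Each species can be replaced by a slight blend of all the species, the proportions can be adjusted to compensate, and the data do not change. More domains do not help.

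However, the proportions in such a survey are not arbitrary. They respond to a few conditions, such as temperature and altitude, and they respond multiplicatively. If two species have abundances $e^{u\theta}$ and $e^{u'\theta}$, a blend has log abundance $\log(\alpha e^{u\theta}+\beta e^{u'\theta})$, which is a more complicated function of $\theta$. This suggests a second principle: *the true classes are the ones whose shifts are simplest on the log scale*.

The difficulty is that neither the conditions nor the responses are observed. A competing explanation may choose different classes, different drivers and a different response function, and it has to match only finitely many domains.

We determine exactly when the principle succeeds. Our main result (Theorem 1) covers every model in which the logits are a linear function of analytic semialgebraic features of the drivers. Examples are low-rank logits, unimodal response curves and polynomial networks. For all of them a single count decides generic identifiability. Blending the classes has $k(k-1)$ parameters, and the classes are unique as soon as the model imposes more than $k(k-1)$ constraints. The marginals may all lie arbitrarily close to uniform, and the class conditionals may overlap everywhere.

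Our second result (Theorem 2) needs neither generic parameters nor a linear last layer. For a fixed algebraic law without integer relations, the classes are identifiable exactly when no class can change its abundance while the ratios among the others stay fixed. Thus it is dependence among the classes that identifies them.

Finally, we replace the factorization step in the DDFA algorithm of [1]. The resulting estimator recovers the marginals at rate $n^{-1/2}$ from any discretization with a full-rank confusion matrix (Theorem 3). No cluster has to be pure.

Our assumption and the anchor assumption are incomparable: one restricts the shift and the other restricts the classes. All of our results are theoretical.

## 2 Related Work

**Demixing with anchors.** Anchors come from separable matrix factorization and topic modeling [2, 3]. They are closely related to the irreducibility conditions used for mutual contamination models [4]. Two recent papers recover classes as the vertices of the simplex traced by a domain discriminator [5, 6], and both prove identifiability under anchors. Fan, Ke and Shi [7] study optimal rates for demixing nonparametric densities.

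**Alternatives to anchors.** Sufficient scattering [8, 9] weakens separability, but it still requires a factor to reach the boundary of the simplex. Other approaches constrain the class conditionals through conditionally independent views [10] or marginal independence [11]. A third group uses many groups of samples whose proportions have a prescribed distribution, such as a Dirichlet [12]. We know of no earlier result giving exact identification from finitely many domains when the marginals are strictly positive, the drivers are hidden, and the class conditionals are only linearly independent.

**Log-linear structure.** Low-rank logits are Goodman's association models [13], and unimodal responses to hidden gradients are standard in ecological ordination [14]. In those settings the class of each individual is observed. Mixtures of experts [15] have latent classes, but observed covariates and parametric components.

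**Counting constraints.** Our threshold plays the role of the Ledermann bound in factor analysis, for which generic global identifiability was proved by Bekker and ten Berge [16]. Krone and Kubjas [17] show that an infinitesimally rigid nonnegative factorization needs $k(k-1)+1$ zeros. Our constraints involve no zeros, and they are transcendental in the mixing matrix. We control them with Ax's theorem [18], following the way it is used to study atypical intersections [19, 20]. The dimension count in Theorem 2(iii) follows Sontag [21].

## 3 Latent Label Shift Setup

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ for the all-ones vector. For matrices, $\exp$, $\log$ and division $\oslash$ act entrywise, and $\sigma_k$ is the $k$th largest singular value. A set is *semialgebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities. A map is *Nash* if it is analytic and has a semialgebraic graph.

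**Definition 1 (LLS [1]).** We observe distributions $p_1,\dots,p_r$ on a measurable space $\mathcal X$. An *explanation* consists of distributions $\mu_1,\dots,\mu_k$, with $k\ge2$, and a column-stochastic $k\times r$ matrix $Q$ such that $p_d=\sum_yQ_{yd}\,\mu_y$ for all $d$.

Here $\mu_y$ is the class conditional and $Q_{yd}=p_d(y)$. An explanation determines every predictor $p_d(y\mid x)$ by Bayes' rule. We consider explanations in which all entries of $Q$ are positive.

**Interactions.** Let
$$\mathbb E=\mathbb R^{k\times r}\big/\{a\mathbf 1^\top+\mathbf 1b^\top\},\qquad N=\dim\mathbb E=(k-1)(r-1).$$
We represent each element by the matrix whose first column and last row vanish, and use the remaining entries as coordinates. The *interaction* $L(Q)\in\mathbb E$ is the class of $\log Q$. It records how the log-odds between classes change across domains.

**Definition 2 (Shift model).** Let $\Omega\subseteq\mathbb R^P$ and $\Theta\subseteq\mathbb R^m$ be connected open semialgebraic sets. Let $g:\Omega\times\Theta\to\mathbb R^j$ be a Nash map that is not independent of its second argument. The *shift model* defined by $g$ consists of the matrices with columns
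$$Q_{\cdot d}=\operatorname{softmax}\big(a+U\,g(w,\theta_d)\big),$$
where $a\in\mathbb R^k$, $U\in\mathbb R^{k\times j}$, $w\in\Omega$ and $\theta_1,\dots,\theta_r\in\Theta$. Its number of *degrees of freedom* $s$ is the maximal rank of the Jacobian of $(U,w,\theta_1,\dots,\theta_r)\mapsto L(Q)$.

All parameters, including the drivers $\theta_d$, are unknown. We always have $s\le(k-1)j+P+mr$. The interactions of the model form a semialgebraic set of dimension $s$, whose Zariski closure we denote by $\mathcal V$.

**Additional assumptions.** Theorems 1 and 3 use the following.

- **B.1** $r\ge k$.
- **B.2** The distributions $\mu_1,\dots,\mu_k$ are linearly independent.
- **B.3** The matrix $Q$ belongs to a shift model.

B.1 is also assumed in [1], and B.2 follows from the anchor condition there. We will see that $Q$ has rank $k$ for almost every parameter. Hence $k$ is the dimension of the span of the $p_d$ and need not be given.

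## 4 Theoretical Analysis

We first treat finitely many domains and generic parameters. We then turn to individual shift laws.

**An exact threshold.** "Almost every" refers to Lebesgue measure on the parameters of the shift model. The exceptional sets do not depend on the class conditionals.

**Theorem 1.** *Assume B.1–B.3, and let $s^*=(k-1)(r-k-1)$.*

1. *Suppose $s<s^*$. Fix any semialgebraic set $\mathcal V'\subseteq\mathbb E$ of dimension at most $s$. For almost every parameter, every $k$-class explanation $(\mu',Q')$ with $L(Q')\in\mathcal V'$ equals $(\mu,Q)$ up to a permutation of the classes.*
2. *Suppose $s=s^*$. For almost every parameter, the shift model contains only finitely many explanations.*
3. *Suppose $s>s^*$, and $\mu_y\ge c\mu_z$ for all $y,z$ and some $c>0$. For almost every parameter, the shift model contains a continuum of explanations.*

Since $N-s^*=k(k-1)$, part 1 applies exactly when $\mathcal V$ has codimension greater than $k(k-1)$. Taking $\mathcal V'=\mathcal V$ gives identifiability within the model. Part 1 also holds simultaneously for any countable list of competitors, such as all polynomial network architectures with at most $s$ degrees of freedom. Given a countable list that contains the true model, selecting an explanation with the fewest degrees of freedom therefore recovers the true classes.

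**Corollary 1.** *Let $m\le k-2$.*

- *For every shift model, part 1 applies whenever $r>\big((k-1)(j+k+1)+P\big)/(k-1-m)$.*
- *For low-rank logits, $g(w,\theta)=\theta$, part 1 applies if and only if*
$$r>k+2m+1+\frac{m(m+1)}{k-1-m}.$$
- *For low-rank logits with $k>(m+1)^2$, part 1 applies for $r\ge k+2m+2$, and part 3 applies for $k\le r\le k+2m+1$.*

*Proof.* The first claim follows from $s\le(k-1)j+P+mr$. For low-rank logits, $\mathcal V$ consists of the $(k-1)\times(r-1)$ matrices of rank at most $m$, so $N-s=(k-1-m)(r-1-m)$. Compare this with
$$k(k-1)=(k+m)(k-1-m)+m(m+1).$$
When $k>(m+1)^2$, the fraction in the statement lies strictly between $0$ and $1$. ∎

We prove Theorem 1 through four lemmas, whose proofs are in Appendix A. Let $W_L$ be the tangent space of $\mathcal V$ at a nonsingular point $L$. For a $k\times r$ matrix $Z$ with nonzero entries, let
$$K_Z=\{\text{the class of }(BZ)\oslash Z:\ B\in\mathbb R^{k\times k}\}\subseteq\mathbb E .$$
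This space consists of the first-order changes in the interaction caused by blending classes. Diagonal matrices $B$ contribute zero, so $\dim K_Z\le k(k-1)$. Scaling the rows or columns of $Z$ does not change $K_Z$.

A property is *generic* if it holds outside a proper Zariski-closed set. Call $Z$ *uniform* if all its $k\times k$ minors are nonzero. Write $Z\sim Z'$ if $Z'=BZ\operatorname{diag}(\beta)$ with both $B$ and $\operatorname{diag}(\beta)$ invertible.

The first lemma lets us treat $L$ and $e^L$ as unrelated.

**Lemma 1.** *Suppose a generic property of pairs $(L,Z)\in\mathcal V\times\mathbb R^{k\times r}$ is invariant under scaling the rows and columns of $Z$. Then it holds at $(L,e^L)$ for all $L\in\mathcal V$ outside a set of dimension less than $s$.*

The second shows that the constraints of the model act independently on the blends, whatever $g$ is.

**Lemma 2.** *Suppose $s\le s^*$. For generic $(L,Z)$, the class of $(BZ)\oslash Z$ lies in $W_L$ only if $B$ is diagonal. In particular, $W_L\cap K_Z=0$.*

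The third uses one spare constraint, together with the symmetry between classes and between domains.

**Lemma 3.** *Let $\mathcal V\subseteq\mathbb E$ be any irreducible variety that is invariant under permutations of rows and of columns, with $\dim\mathcal V+k(k-1)<N$. Then no fixed nonzero $\zeta\in\mathbb E$ lies in $W_L+K_Z$ for generic $(L,Z)$.*

The fourth excludes distant alternatives. A *chart* is a Nash immersion $\lambda:O\to\mathcal V$ of an open ball $O\subset\mathbb R^s$.

**Lemma 4.** *Suppose $s<s^*$. Let $\lambda$ be a chart on which $e^\lambda$ is uniform. Let $\lambda':O\to\mathbb E$ be analytic, with values in a semialgebraic set of dimension at most $s$. If $e^{\lambda'}\sim e^\lambda$ throughout $O$, then at every point $\lambda'$ is a row permutation of $\lambda$.*

*Proof sketch of Theorem 1* (full proof in Appendix B). Every explanation has the form $Q'=BQ$. If alternatives existed on a set of positive measure, we could choose them analytically on a chart. The logits would then satisfy one algebraic system and their exponentials another. Ax's theorem says that this forces linear relations with rational coefficients between the two sets of logits. Lemmas 2 and 3 show that there must be a full set of such relations, and a map that is linear in both the logits and the probabilities must be a relabeling. Parts 2 and 3 follow from Lemma 2 and a dimension count.

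**Extensions to individual laws.** Now fix a Nash immersion $\ell:\Theta\to\mathbb R^k/\mathbb R\mathbf 1$, with $\Theta\subseteq\mathbb R^m$ connected, open and semialgebraic. Put $\pi(\theta)=\operatorname{softmax}\ell(\theta)$ and $p_\theta=\sum_y\pi_y(\theta)\mu_y$.

The law has an *integer relation* if $\prod_y\pi_y(\theta)^{\nu_y}$ is constant for some nonzero $\nu\in\mathbb Z^k$ with $\sum_y\nu_y=0$. Class $y$ is *loose* if $e_y$ lies in the image of $D\ell(\theta)$ for every $\theta$. A *rival* is a $k$-class explanation whose logits lie in some semialgebraic set of dimension at most $m$.

**Theorem 2.** *Assume B.2, and suppose $\ell$ has no integer relation.*

- *(i) If no class is loose, every rival that explains $p_\theta$ for a set of $\theta$ of positive measure is a relabeling of the truth.*
- *(ii) If some class is loose, then for every compact $\Theta_0\subset\Theta$, a continuum of rivals explain $p_\theta$ for all $\theta\in\Theta_0$.*
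- *(iii) Suppose no class is loose. Restrict the rivals' logit sets to a semialgebraic family with $P$ real parameters. If $r>P+k(k-1)$ drivers are drawn independently from densities on $\Theta$, then almost surely every rival that explains the $r$ domains is a relabeling of the truth.*

The proof is in Appendix C. The statement is local in $\theta$, so it also applies to a linear region of a ReLU network, provided the law on that region satisfies the hypotheses.

## 5 Estimation Framework

DDFA [1] trains a domain discriminator, clusters its outputs, factorizes the table of cluster frequencies, and adjusts the discriminator's predictions. It relies on some clusters being pure. In our setting, the table only has to reveal the row space of $Q$.

**Discriminate and Discretize.** On a separate split of the data, obtain a discriminator $\hat f$ and any map $c:\mathcal X\to[M]$. Let $R_{iy}=\mu_y(c^{-1}(i))$. As in black-box label shift estimation [22], we require only that $\sigma=\sigma_k(R)>0$.

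**Factorize.** Fix a compact set $\mathcal Q$ of rank-$k$ matrices from the shift model. Let $\mathsf P_{Q'}$ be the orthogonal projector onto the row space of $Q'$. We choose the member of $\mathcal Q$ whose row space best fits the table.

**Adjust.** Weight the domains equally. Let $A$ be $Q^\top$ with its columns normalized to sum to one. The true discriminator is $f(x)=A\,q(\cdot\mid x)$, where $q(y\mid x)$ is the pooled class posterior [1, Lemma 1]. We invert this relation. Predictions for individual domains then follow by the reweighting in [1, Algorithm 2].

> **Algorithm 1.** *Input:* $c$, $\hat f$, $\mathcal Q$, and $n$ independent samples from each domain.
> 1. Let $\hat S_{id}$ be the fraction of samples from domain $d$ with $c(x)=i$.
> 2. Choose $\hat Q\in\arg\min_{Q'\in\mathcal Q}\|\hat S(I-\mathsf P_{Q'})\|_F$.
> 3. Form $\hat A$ from $\hat Q$, and set $\hat q(\cdot\mid x)=\hat A^\dagger\hat f(x)$.
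>
> *Output:* $\hat Q$ and $\hat q$.

**Theorem 3.** *Assume B.1–B.3 and $s<s^*$. For almost every parameter and every $\mathcal Q$ containing $Q$, there is a constant $C=C(Q,\mathcal Q)$ such that, after relabeling,*
$$\|\hat Q-Q\|_F\le\frac C\sigma\|\hat S-RQ\|_F,\qquad \|\hat q-q\|_{L^2}\le C\big(\|\hat f-f\|_{L^2}+\|\hat Q-Q\|_F\big).$$
*In particular, with probability at least $1-\delta$,*
$$\|\hat Q-Q\|_F\le\frac C\sigma\sqrt{\frac rn}\Big(1+\sqrt{\log(1/\delta)}\Big).$$

The $L^2$ norms are taken under the pooled input distribution. The constant does not depend on $\mathcal X$, on $M$ or on the class conditionals. The bound on $\hat Q$ holds for any table $\hat S$, so it also covers small violations of label shift or of the shift model. The proof is in Appendix D.

## 6 Examples

**Low-rank logits.** The table gives the smallest $r$ for which Theorem 1 guarantees uniqueness.

| | $m=1$ | $m=2$ | $m=3$ | $m=5$ |
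|---|---|---|---|---|
| $k=10$ | 14 | 16 | 20 | 29 |
| $k=20$ | 24 | 26 | 28 | 34 |
| $k=50$ | 54 | 56 | 58 | 62 |

**Unimodal responses.** Suppose each species has a Gaussian response to one hidden gradient, so that $g(\theta)=(\theta,\theta^2)$. Affine changes of $\theta$ can be absorbed into $a$ and $U$, which gives $s\le2(k-1)+r-2$. For $k\ge6$, it follows that $k+5$ domains suffice.

**Integer relations matter.** The proportions $\pi(t)=((1-t)^2,\,2t(1-t),\,t^2)$ have logits on a line and no loose class. They satisfy $\pi_2^2=4\pi_1\pi_3$. Binomial thinning gives a stochastic matrix $T_\epsilon$ with $\pi(t)=T_\epsilon\,\pi(t/(1-\epsilon))$ for $t<1-\epsilon$. Blending the classes by $T_\epsilon$ produces a different explanation with the same law. The hypothesis on integer relations in Theorem 2 therefore cannot simply be removed.

**The log scale matters.** Blending acts linearly on probabilities. It preserves both the smoothness of a set of marginals and its being algebraic in the probabilities. Neither property could replace our assumption.

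## 7 Conclusion

Structure in the shift can identify classes that overlap everywhere. For every shift model, more than $k(k-1)$ constraints on the log proportions suffice generically, and fewer do not. When the shift has a few linear drivers, removing anchors costs only a few domains beyond the $k$ that LLS already uses.

### 7.1 Future Work and Limitations

**Assumptions.** Marginals drawn independently from a Dirichlet distribution, as in the experiments of [1], have no low-dimensional structure. Our results do not identify the classes in that case. Theorem 1 also concerns almost every parameter, and we do not describe its exceptional set.

**Theory.** At $s=s^*$ we prove finiteness but do not count the solutions. The constant in Theorem 3 is not explicit, and it may be very large when the shifts are small.

**Computation and experiments.** Step 2 of Algorithm 1 is a finite-dimensional nonconvex problem, for which we give no polynomial-time method. We have not evaluated the algorithm on data.

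# Supplementary Material

## A Proofs of Lemmas

### A.1 Preliminaries

All transcendence degrees are over $\mathbb R$. Analytic functions are *independent* if no nontrivial rational linear combination of them is constant.

**Ax's theorem** [18, Theorem 3]. If $u_1,\dots,u_h$ are independent real analytic functions on a connected open set, then
$$\operatorname{trdeg}\mathbb R(u_1,\dots,u_h,e^{u_1},\dots,e^{u_h})\ \ge\ h+\operatorname{rank}Du,$$
where $\operatorname{rank}Du$ is the maximal rank of the Jacobian.

**Algebraic facts** [25]. The transcendence degree of a tuple of Nash or rational functions is the generic rank of its Jacobian. A semialgebraic set has the same dimension as its Zariski closure. Hence an analytic map into a semialgebraic set of dimension at most $s$ generates a field of transcendence degree at most $s$.

**Definable sets** [23, 24]. Sets described by polynomials, $\exp$, inequalities and quantifiers are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use four facts.

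- A definable set is null if and only if it has less than full dimension, and otherwise it contains a ball.
- Discrete definable sets are finite.
- Definable maps do not increase dimension. A set whose fibers have dimension at most $b$, over a base of dimension $a$, has dimension at most $a+b$.
- If a definable relation has a solution at every point of a ball, it has an analytic selection on a smaller ball.

**The variety $\mathcal V$.** It is irreducible, being the Zariski closure of an analytic image of a connected set. It is invariant under column permutations. Because $U$ is unrestricted, it is also invariant under the action of $GL(\mathbb R^k/\mathbb R\mathbf 1)$ on all columns simultaneously. It contains a nonzero point, whose orbit shows that $s\ge k-1$. Consequently, $s\le s^*$ implies $r\ge k+2$, and $s<s^*$ implies $r\ge k+3$.

As a representation of $S_k\times S_r$, the space $\mathbb E$ is the tensor product of the two standard representations. These are absolutely irreducible, so $\mathbb E$ is irreducible. The direction space of the affine hull of $\mathcal V$ is invariant and nonzero, so it equals $\mathbb E$. The image of a chart is Zariski dense in $\mathcal V$. Therefore *the $N$ coordinates of any chart are independent*.

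Every definable subset of $\mathcal V$ of dimension $s$ contains the image of a chart. A definable subset of smaller dimension pulls back to a null set of parameters, since the parametrization has rank $s$ almost everywhere.

**The relation $\sim$.** Let $Z$ be uniform with $r\ge k+1$ columns. Write $Z=(Z_1\mid Z_2)$ with $Z_1$ square, and put $Y=Z_1^{-1}Z_2$. The entries of $Y$ are nonzero by Cramer's rule. Two uniform matrices are equivalent exactly when their matrices $Y$ differ by row and column scalings. Thus the rational map
$$\Phi(Z)=\Big(\frac{Y_{ab}Y_{11}}{Y_{a1}Y_{1b}}\Big)_{a,b\ge2}$$
is a complete invariant of $\sim$ on uniform matrices.

A perturbation $\dot Z$ changes $Y$ by an infinitesimal scaling exactly when $\dot Z=BZ+Z\operatorname{diag}(v)$ for some $B$ and $v$. So the derivative of $\xi\mapsto\Phi(e^\xi)$ on $\mathbb E$ has kernel $K_{e^\xi}$.

If $k+1$ columns of a uniform matrix are eigenvectors of $B$, then $B$ is scalar. To see this, expand one of them in the basis formed by the others; all coefficients are nonzero. This has the following consequence.

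$(\ast)$ *Let $Q$ and $Q'$ be positive and column-stochastic, with $Q$ uniform and $r\ge k+1$. If they have the same row space and the same interaction, then $Q'=Q$.*

Indeed, $Q'=BQ=\operatorname{diag}(\alpha)Q\operatorname{diag}(\beta)$, so $\operatorname{diag}(\alpha)^{-1}B$ is scalar. After rescaling $\alpha$ we have $Q'=\operatorname{diag}(\alpha)Q$. The column sums give $\alpha^\top Q=\mathbf 1^\top Q$, and hence $\alpha=\mathbf 1$.

### A.2 Proof of Lemma 1

For a chart $\lambda$, Ax's theorem gives $\operatorname{trdeg}\mathbb R(\lambda,e^\lambda)\ge N+s$, whereas $\operatorname{trdeg}\mathbb R(\lambda)=s$. So the $N$ nonconstant entries of $e^\lambda$ are algebraically independent over $\mathbb R(\lambda)$, which is the function field of $\mathcal V$.

It follows that the pairs $(\lambda,e^\lambda)$ are Zariski dense among pairs $(L,Z)$ in which $Z$ has its first column and last row equal to $1$. By scaling invariance, the property is generic among these pairs too. The set of $L$ for which $(L,e^L)$ lies in the excluded subvariety is definable and contains no chart. It therefore has dimension less than $s$. ∎

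### A.3 Proof of Lemma 2

The property is Zariski open on an irreducible variety, so it suffices to find one pair $(L,Z)$ that has it.

**An echelon basis.** Take a nonsingular $L$. The annihilator of $W_L$ consists of matrices $\omega$ with zero row and column sums, and has dimension $N-s\ge k(k-1)$. Choose a subspace of dimension exactly $k(k-1)$.

Gaussian elimination gives a basis of this subspace divided into groups $\Omega_1,\dots,\Omega_r$. The members of $\Omega_d$ vanish in the columns before $d$, and their $d$th columns are linearly independent. Those columns lie in $\mathbf 1^\perp$, so $c_d=|\Omega_d|\le k-1$. Let $A_d$ be the $k\times c_d$ matrix they form.

Moving $L$ by an element of $GL(\mathbb R^k/\mathbb R\mathbf 1)$ applies an arbitrary automorphism of $\mathbf 1^\perp$ to the columns of every $\omega$. Any $k-1$ coordinate functionals are linearly independent on $\mathbf 1^\perp$. After a generic such move, we may therefore assume that *all $c_d\times c_d$ minors of every $A_d$ are nonzero*.

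Call a pair $(y,z)$ with $y\ne z$ an *edge*, with tail $y$ and head $z$. Define a square matrix, with rows indexed by basis elements and columns by edges, by
$$J(Z)_{\omega,(y,z)}=\sum_d\omega_{yd}\,\frac{Z_{zd}}{Z_{yd}}.$$
Then $\langle\omega,(BZ)\oslash Z\rangle=\sum_{y\ne z}J(Z)_{\omega,(y,z)}B_{yz}$. It suffices to show that the Laurent polynomial $\det J(Z)$ is nonzero. We exhibit a monomial with a nonzero coefficient.

**A partition of the edges.** List the edges by head $z=1,\dots,k$. For each head, list the tails in the order $z+1,\dots,z+k-1$ modulo $k$. Cut the list into consecutive blocks $E_d$ of lengths $c_d$, taking the longest blocks first.

A block of length $k-1$ then consists of all the edges with one head. Every other block has length at most $k-2$ and has at most two heads. If it has two heads $z$ and $z+1$, its tails are
$$z-t,\dots,z-1\qquad\text{and}\qquad z+2,\dots,z+1+h,$$
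where $t+h\le k-2$. So in every block the tails are distinct, and no tail is a head. Consider the monomial
$$\mathfrak m=\prod_d\ \prod_{(y,z)\in E_d}\frac{Z_{zd}}{Z_{yd}}.$$
Its numerator has degree exactly $c_d$ in the variables of column $d$.

**The coefficient of $\mathfrak m$.** A term in the expansion of $\det J(Z)$ assigns to each $\omega$ a distinct edge and a column index $d$. Suppose such a term produces $\mathfrak m$.

At least $c_d$ basis elements must choose column $d$. Since $\sum_dc_d$ is the total number of basis elements, exactly $c_d$ do so, and there is no cancellation within a column. Members of $\Omega_d$ can only choose columns $d$ or later. By induction on $d$, column $d$ is chosen precisely by $\Omega_d$. The edges $E_d'$ assigned to $\Omega_d$ thus have the same multisets of heads and of tails as $E_d$.

We claim that $E_d'=E_d$, by induction in the order in which the blocks were cut. A block with one head is determined by its head and tails. A block with heads $z$ and $z+1$ contains all edges with head $z$ that earlier blocks did not use. The set $E_d'$ has equally many edges with head $z$, none of them used earlier, so it has the same ones. The remaining tails determine its edges with head $z+1$.

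The coefficient of $\mathfrak m$ is therefore, up to sign, the product over $d$ of the minor of $A_d$ on the tails of $E_d$. This product is nonzero. ∎

### A.4 Proof of Lemma 3

Let $\mathbb E_0$ be the set of $\zeta$ that lie in $W_L+K_Z$ for generic $(L,Z)$. Finitely many generic properties hold simultaneously at a generic point, so $\mathbb E_0$ is a linear subspace. For the same reason, a basis of $\mathbb E_0$ lies in a single space $W_L+K_Z$. Hence
$$\dim\mathbb E_0\le\dim\mathcal V+k(k-1)<N.$$
Permuting the rows or columns of $L$ and $Z$ permutes $W_L$ and $K_Z$ in the same way. So $\mathbb E_0$ is a proper invariant subspace of the irreducible representation $\mathbb E$, and it is zero. ∎

### A.5 Proof of Lemma 4

Put $Z=e^\lambda$ and $Z'=e^{\lambda'}$, so that $\Phi(Z)=\Phi(Z')$.

**Step 1: a transcendence count.** Let $\mathcal H\subseteq\mathbb Q^N$ consist of those $\nu$ for which $\langle\nu,\lambda\rangle$ is a rational combination of the coordinates of $\lambda'$ plus a constant. Choose an integer basis $(\nu_i)$ of $\mathcal H$. Let $T\subseteq\mathbb E$ be the common kernel of the $\nu_i$, and put $t=\dim T$. Let $N'$ be the dimension of the rational span of the coordinates of $\lambda'$ modulo constants.

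The coordinates of $\lambda$ are independent. So $\lambda$ and $\lambda'$ together span a space of dimension $N+N'-(N-t)=N'+t$ modulo constants. Applying Ax's theorem to a basis chosen among their coordinates gives
$$\operatorname{trdeg}\mathbb R(\lambda,\lambda',Z,Z')\ \ge\ N'+t+s. \tag{1}$$

Let $\tau_W$ and $\tau_K$ be the generic dimensions of $T\cap W_L$ and $T\cap K_Z$.

The functions $\langle\nu_i,\lambda\rangle$ have transcendence degree $s-\tau_W$, by the Jacobian criterion. They belong to both $\mathbb R(\lambda)$ and $\mathbb R(\lambda')$, and each of these fields has transcendence degree at most $s$. Hence
$$\operatorname{trdeg}\mathbb R(\lambda,\lambda')\ \le\ 2s-(s-\tau_W)=s+\tau_W. \tag{2}$$

Let $F$ be the field generated by $\Phi(Z)$ and the monomials $Z^{\nu_i}$. The $N$ nonconstant entries of $Z$ are algebraically independent, by A.2. In logarithmic coordinates, the Jacobian of the generators of $F$ has kernel $T\cap K_Z$. So $\operatorname{trdeg}F=N-\tau_K$, and $\mathbb R(Z)$ has transcendence degree $\tau_K$ over $F$.

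Every generator of $F$ is algebraic over $\mathbb R(Z')$, and $\operatorname{trdeg}\mathbb R(Z')\le N'$. Hence
$$\operatorname{trdeg}\mathbb R(Z,Z')\ \le\ N'+\tau_K. \tag{3}$$

Comparing (1) with the sum of (2) and (3) gives $t\le\tau_W+\tau_K$. By Lemma 2, $W_L\cap K_Z=0$ generically. It follows that $T\subseteq W_L+K_Z$ generically. Lemma 3 now gives $T=0$.

**Step 2: the alternative is affine in the logits.** Since $T=0$, each coordinate of $\lambda$ is a rational combination of the coordinates of $\lambda'$ plus a constant. The former are $N$ independent functions, and there are only $N$ of the latter. Therefore $\lambda'=\varphi(\lambda)$ for an affine bijection $\varphi$ of $\mathbb E$ whose linear part $\varphi_0$ is rational.

For a common denominator $b$, both $\Phi(e^\xi)$ and $\Phi(e^{\varphi(\xi)})$ are rational functions of the entries of $e^{\xi/b}$. They agree at $\xi=\lambda$, where the nonconstant entries are algebraically independent. So they agree identically, and
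$$e^{\varphi(\xi)}\sim e^\xi\qquad\text{for all }\xi\in\mathcal G, \tag{4}$$
where $\mathcal G\supseteq\lambda(O)$ is the open set on which both matrices are uniform.

**Step 3: the last column moves alone.** Let $\zeta\in\mathbb E$ be supported on the last column, and let $\xi\in\mathcal G$. The first $r-1$ columns of $e^{\xi+\epsilon\zeta}$ do not depend on $\epsilon$. By (4), the first $r-1$ columns of $e^{\varphi(\xi)+\epsilon\varphi_0\zeta}$ stay in one equivalence class for small $\epsilon$.

Differentiate at $\epsilon=0$. The restriction of $\varphi_0\zeta$ to these columns lies in $K_{\tilde Z}$, where $\tilde Z$ consists of the first $r-1$ columns of $e^{\varphi(\xi)}$. Up to scalings, this holds for an open set of matrices $\tilde Z$. It is a rank condition, so it holds generically.

Apply Lemma 3 with $r-1$ columns and the variety $\{0\}$. This is permitted because $r\ge k+3$ gives $k(k-1)<(k-1)(r-2)$. The restriction is therefore zero, and $\varphi_0\zeta$ is also supported on the last column.

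**Step 4: the blend is a relabeling.** Fix $\xi\in\mathcal G$ and write $e^{\varphi(\xi)}=Be^\xi\operatorname{diag}(\beta)$. The first $k+1$ columns determine $B$ up to a scalar.

Let the last column $v=(v_1,\dots,v_{k-1},0)$ of $\xi$ vary in a small open set. By Step 3, the other columns of $\varphi(\xi)$ stay fixed, so the same $B$ continues to work. For any two rows $y\ne z$, we obtain
$$(Be^v)_y=e^{h(v)}\,(Be^v)_z$$
for some affine function $h$.

Exponentials of distinct linear forms are linearly independent. View the support of each row of $B$ as a set of vertices of the simplex $\{e_1,\dots,e_{k-1},0\}$. The support of row $y$ is then the translate of the support of row $z$ by the linear part of $h$. This translation is nonzero, since otherwise the two rows would be proportional.

No nonzero translation carries two vertices of a simplex to two vertices. So every row of $B$ has exactly one nonzero entry, and $\varphi(\xi)$ is a row permutation of $\xi$. ∎

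## B Proof of Theorem 1

By Lemma 1, $Q$ is uniform for almost every parameter, and in particular it has rank $k$. By B.2, the $p_d$ then span a space of dimension $k$. The linear dependencies among the $p_d$ are exactly those among the columns of $Q$.

Any $k$-class explanation must also have linearly independent class conditionals. So its matrix $Q'$ has the same row space as $Q$. Moreover, $Q'$ determines $\mu'$.

**Part 1.** Call $L\in\mathcal V$ *bad* if $e^L$ is uniform and $e^{L'}\sim e^L$ for some $L'\in\mathcal V'$ that is not a row permutation of $L$. The bad set is definable. If it had dimension $s$, it would contain a chart $\lambda$. After shrinking the chart, we could select such an $L'$ analytically. This contradicts Lemma 4.

So for almost every parameter, $L(Q)$ is not bad. If $Q'$ has the same row space as $Q$, then $e^{L(Q')}\sim e^{L(Q)}$. If also $L(Q')\in\mathcal V'$, then $L(Q')$ is a row permutation of $L(Q)$. By $(\ast)$, $Q'$ is the same row permutation of $Q$.

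**Part 2.** Let $\mathcal V_u$ be the set of $L\in\mathcal V$ with $e^L$ uniform, and define $\Psi(L)=\Phi(e^L)$ on it. Let $\mathcal V_0\subseteq\mathcal V_u$ consist of the nonsingular points at which $W_L\cap K_{e^L}=0$.

By Lemmas 1 and 2, $\mathcal V\setminus\mathcal V_0$ has dimension less than $s$. On $\mathcal V_0$ the map $\Psi$ is an immersion. Its fibers there are discrete and definable, and hence finite.

The set $\Psi(\mathcal V_u\setminus\mathcal V_0)$ has dimension less than $s$, and so does its preimage in $\mathcal V_0$. For every other $L\in\mathcal V_0$, the entire fiber through $L$ lies in $\mathcal V_0$ and is finite. By $(\ast)$, each point of this fiber gives at most one explanation.

**Part 3.** A positive column-stochastic matrix is determined, diffeomorphically, by its first column and its interaction. The parameter $a$ moves the first column freely without changing the interaction. So the map from parameters to $Q$ has generic rank $s+k-1$.

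The row space of $Q$ is a $k$-dimensional subspace of $\mathbb R^r$ containing $\mathbf 1$. Such subspaces form a manifold of dimension $(k-1)(r-k)$, which is less than $s+k-1$ when $s>s^*$.

At almost every parameter, both maps have locally constant rank. There is then a curve of parameters along which the row space is fixed while $Q$ moves. Write the resulting matrices as $Q_\epsilon=B_\epsilon Q$, where $B_0=I$ and $\mathbf 1^\top B_\epsilon=\mathbf 1^\top$. Define
$$\mu^\epsilon_z=\sum_y(B_\epsilon^{-1})_{yz}\,\mu_y.$$
These measures have total mass one, and they reproduce every $p_d$ when mixed by $Q_\epsilon$. They are nonnegative for small $\epsilon$, because $\mu_z\ge c\mu_y$ for all $y,z$. ∎

## C Proof of Theorem 2

Choose a Nash representative of $\ell$ in $\mathbb R^k$. There is no integer relation, so the differences $\ell_y-\ell_z$ are nonconstant for $y\neq z$. Ax's theorem, applied to the functions $\ell_y-\ell_k$ for $y<k$, shows that the ratios $\pi_y/\pi_k$ are algebraically independent. In particular, the analytic functions $\pi_y$ are linearly independent on every set of positive measure.

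**Part (i).** The distributions that the rival explains span the same $k$-dimensional space as the $\mu_y$. Its marginals are therefore $B\pi(\theta)$, for an invertible matrix $B$ with $\mathbf 1^\top B=\mathbf 1^\top$. It suffices to prove the following.

*Claim.* Suppose no class is loose. Let $B$ be invertible with unit column sums, and let $V'$ be semialgebraic of dimension at most $m$. If $B\pi(\theta)\in\operatorname{softmax}(V')$ on a set of positive measure, then $B$ is a permutation matrix.

The set in the claim is definable, so it contains a ball. On that ball, introduce an extra real variable $u$ and put
$$\lambda=\ell(\theta)+u\mathbf 1,\qquad Z=e^\lambda,\qquad\lambda'=\log(BZ).$$
The map $\lambda$ is a Nash immersion in $m+1$ variables, with independent coordinates. By Ax's theorem, $Z_1,\dots,Z_k$ are algebraically independent. The map $\lambda'$ takes values in $V'+\mathbb R\mathbf 1$, which has dimension at most $m+1$.

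Let $b$ be the number of rows of $B$ with at least two nonzero entries. The other rows have their nonzero entries in a set $I$ of $k-b$ distinct columns. The $b$ rows and the coordinates $Z_1,\dots,Z_k$ are pairwise nonproportional linear forms in $Z$. By unique factorization, their $k+b$ logarithms are independent.

Put $h=\operatorname{trdeg}\mathbb R(\lambda_y:y\in I)$. These coordinates belong to both $\mathbb R(\lambda)$ and $\mathbb R(\lambda')$. Ax's theorem gives
$$k+b+(m+1)\ \le\ \operatorname{trdeg}\mathbb R(\lambda,\lambda',Z)\ \le\ 2(m+1)-h+k.$$
Thus $m+1-h\ge b$.

At a generic point, the image of $D\lambda$ meets $\operatorname{span}\{e_y:y\notin I\}$ in dimension $m+1-h$. That span has dimension $b$, so it is contained in the image. By analyticity, every $y\notin I$ is loose. Hence $b=0$. An invertible matrix with one nonzero entry per row and unit column sums is a permutation matrix.

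**Part (ii).** Let $y$ be loose, and choose $z\ne y$. Deleting coordinate $y$ from $\ell$ gives a map into $\mathbb R^{k-1}/\mathbb R\mathbf 1$ of constant rank $m-1$. Its image $V_0$ is semialgebraic of dimension $m-1$. Set
$$\mu_z'=(1-\epsilon)\mu_z+\epsilon\mu_y,\qquad\pi_z'=\frac{\pi_z}{1-\epsilon},\qquad\pi_y'=\pi_y-\frac{\epsilon\,\pi_z}{1-\epsilon},$$
and leave everything else unchanged.

The mixtures are the same, and $\pi'$ is positive on $\Theta_0$ for small $\epsilon>0$. Deleting coordinate $y$ from the new logits gives a point in a fixed translate of $V_0$. So the new logits lie in a semialgebraic set of dimension $m$. Different values of $\epsilon$ give different rivals.

**Part (iii).** Since $r\ge k$, the matrix with columns $\pi(\theta_d)$ almost surely has rank $k$. Every rival then has marginals $B\pi(\theta_d)$, with $B$ as in part (i). Write $(V'_w)_{w\in\mathbb R^P}$ for the family of logit sets.

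Consider the definable set of tuples $(B,w,\theta_1,\dots,\theta_r)$ in which $B$ is invertible with unit column sums, $B$ is not a permutation, and $B\pi(\theta_d)\in\operatorname{softmax}(V'_w)$ for every $d$. By the claim, its fiber over each $(B,w)$ has dimension at most $r(m-1)$. The whole set has dimension at most
$$k(k-1)+P+r(m-1)<rm.$$
Its projection to $\Theta^r$ is therefore null. ∎

## D Proof of Theorem 3

For almost every parameter, the following hold:

- $Q$ is uniform and $L=L(Q)$ is a nonsingular point of $\mathcal V$.
- The conclusion of Lemma 2 holds at $(L,Q)$, by Lemma 1.
- The only positive column-stochastic matrices with interaction in $\mathcal V$ and the same row space as $Q$ are its row permutations, by Appendix B.

**A stability bound.** Define
$$D(Q')=\|Q(I-\mathsf P_{Q'})\|_F,\qquad\rho(Q')=\min_\Pi\|\Pi Q'-Q\|_F,$$
where $\Pi$ ranges over permutation matrices. We claim that $\rho\le C_0D$ on $\mathcal Q$ for some constant $C_0$.

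Suppose not. Then there are $Q_i\in\mathcal Q$ with $\rho(Q_i)>0$ and $D(Q_i)/\rho(Q_i)\to0$. Since $\rho$ is bounded, $D(Q_i)\to0$. Every limit point of the sequence has rank $k$ and the same row space as $Q$, so it is a row permutation of $Q$.

After permuting rows and passing to a subsequence, we may assume that $Q_i\to Q$ and
$$\frac{Q_i-Q}{\|Q_i-Q\|_F}\to\Gamma\ne0.$$
The columns of $\Gamma$ sum to zero, and the class of $\Gamma\oslash Q$ lies in $W_L$.

Since $D(Q_i)=\|(Q_i-Q)(I-\mathsf P_{Q_i})\|_F$, passing to the limit gives $\Gamma(I-\mathsf P_Q)=0$. Thus $\Gamma=BQ$ for some $B$, and Lemma 2 shows that $B$ is diagonal. The identity $\mathbf 1^\top BQ=0$ then forces $B=0$, a contradiction.

**The marginals.** Put $\eta=\|\hat S-RQ\|_F$. Because $Q\in\mathcal Q$ and $\hat Q$ is a minimizer,
$$\sigma D(\hat Q)\le\|RQ(I-\mathsf P_{\hat Q})\|_F\le\eta+\|\hat S(I-\mathsf P_{\hat Q})\|_F\le\eta+\|\hat S(I-\mathsf P_Q)\|_F\le2\eta.$$
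Hence $\rho(\hat Q)\le2C_0\eta/\sigma$.

Each column of $\hat S$ is an empirical distribution of $n$ samples, and $\hat S$ has mean $RQ$. So the expectation of $\eta^2$ is at most $r/n$. Changing one of the $rn$ samples changes $\eta$ by at most $\sqrt2/n$. McDiarmid's inequality gives
$$\Pr\big(\eta>\sqrt{r/n}+u\big)\le e^{-nu^2/r},$$
which yields the probability bound.

**The posterior.** Relabel so that $\hat Q$ is aligned with $Q$. The matrix $\hat A$ has full column rank and $f=Aq$. Therefore
$$\hat q-q=\hat A^\dagger(\hat f-f)+\hat A^\dagger(A-\hat A)\,q.$$
On the compact set $\mathcal Q$ and its row permutations, $\|\hat A^\dagger\|$ is bounded and the map $Q\mapsto A$ is Lipschitz. Also $\|q(\cdot\mid x)\|_2\le1$ for every $x$. Taking $L^2$ norms completes the proof. ∎
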